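\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Pu}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{An Adaptivity Hierarchy for Wiretap Channels of Type II at Low Input Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goldfeld, Cuff and Permuter showed that an eavesdropper who chooses which fraction $\alpha$ of the channel inputs to read costs no more secrecy capacity than one who reads a random fraction. Their formula remains valid if she chooses adaptively. We show that adaptivity matters once the input is constrained, and that each round of it has a price. Let the main channel be discrete and memoryless with strictly positive transition probabilities, and let $\alpha\in(0,1)$ be such that the unconstrained secrecy capacity is positive. Allow only a fraction $\Gamma$ of the inputs to be nonzero. For each fixed $r$, as $\Gamma\to0$, the semantic-security capacity against an eavesdropper who taps in $r$ rounds is $\Gamma/(\ln(1/\Gamma))^{r-1}$, up to a constant times a power of $\ln\ln(1/\Gamma)$. Against unlimited adaptivity it is therefore smaller than $\Gamma$ divided by any power of the logarithm. Against an eavesdropper who adapts online, in the order of transmission, it is asymptotic to an explicit single-letter constant times $\Gamma/\ln(1/\Gamma)$.

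The converses apply to all stochastic codes and need only weak secrecy. The converse for $r$ rounds combines a less-noisy comparison of channels with reverse hypercontractivity. The matching code is a chain of wiretap codewords, each of which carries the location of the next.
\end{abstract}

\section{Introduction}

In the wiretap channel of type II (WTC II) of Ozarow and Wyner \cite{OW}, the eavesdropper reads any $\alpha n$ of the $n$ transmitted symbols. Goldfeld, Cuff and Permuter \cite{GCP} found its semantic-security (SS) capacity for every discrete memoryless main channel $W$:
\begin{equation}
C(\alpha)=\max_{U-X-Y}\big[I(U;Y)-\alpha I(U;X)\big].\label{eq:gcp}
\end{equation}
This is also the capacity when nature picks the tapped positions at random, so the freedom to choose is worthless to the eavesdropper. (A related extension appears in \cite{NY}.) We ask how far that conclusion can be pushed.

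One direction is to let each tap depend on the earlier ones, as is customary in exposure-resilient cryptography and secret sharing \cite{DSS,Lin}. Cai and Hayashi \cite{CH} showed that adaptivity does not help against linear network codes, and gave a one-shot nonlinear network in which it does. For the WTC II, a routine variant of the soft-covering argument in \cite{GCP} shows that \eqref{eq:gcp} is unchanged. Another direction is to constrain the input. Sreekumar, Bunin, Goldfeld, Permuter and Shamai \cite{SBGPS} solved the cost-constrained problem for a memoryless eavesdropper and found that a second, time-sharing auxiliary variable is necessary. Time-sharing makes the secrecy capacity at least proportional to the cost at low cost, which is the regime of capacity per unit cost \cite{Verdu,ELG}.

Taken together, the two extensions behave differently. An adaptive eavesdropper can discover a time-sharing schedule and then concentrate on it. Assume that $W$ has no zero entries, that $0<\alpha<1$ and $C(\alpha)>0$, and that at most $\Gamma n$ inputs may be nonzero. Write $L=\ln(1/\Gamma)$. We prove that for fixed $r$ and $\Gamma\to0$ the SS-capacity against $r$ rounds of taps is $\Gamma/L^{r-1+o(1)}$. The eavesdropper of \cite{GCP} is the case $r=1$. Thus the same tap budget, spent in more and more rounds, gives an infinite sequence of different capacities. Hierarchies in the number of rounds are known in communication complexity \cite{NW} and property testing \cite{CG}. We know of no earlier one for wiretap capacity.

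The rate $\Gamma/L^{r-1}$ has a simple explanation. A wiretap codeword of length $\ell$ carries on the order of $\ell$ secret nats, which suffice to name on the order of $\ell/L$ random positions. A second codeword can be hidden in those positions, a third in positions named by the second, and so on. As in pointer chasing \cite{NW}, the eavesdropper needs one round for each link.

Most of the work lies in showing that no code does substantially better. Our eavesdropper samples at random and then repeatedly taps positions that are likely to be nonzero. This follows the heavy-query attacks of Impagliazzo and Rudich \cite{IR} and of Barak and Mahmoody \cite{BM}. Two facts must be established for an arbitrary code. First, the number of nonzero symbols she can still locate shrinks by almost a factor $L$ in each round. Second, when she can locate few of them, the legitimate receiver has little advantage over her. Both are proved with the reverse hypercontractivity of Mossel, Oleszkiewicz and Sen \cite{MOS}, applied to observations that she deliberately makes noisy.

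We also treat the online eavesdropper, called time-ordered in \cite{CH}, who cannot return to a symbol that has passed. Here the schedule can be announced after it has been used. The resulting capacity is of order $\Gamma/L$, and we find the exact constant.

Section \ref{sec:prelim} fixes notation and Section \ref{sec:tools} develops the tools. Section \ref{sec:online} treats the online eavesdropper, which is the easier application. Section \ref{sec:rounds} proves the hierarchy, and Section \ref{sec:summary} lists what remains open.

\section{Notations and Preliminaries}\label{sec:prelim}

Information is measured in nats. We write $[n]=\{1,\dots,n\}$, $h$ for binary entropy and $d(\cdot\|\cdot)$ for binary relative entropy. Sequences are boldface. All alphabets are finite. A channel is \emph{positive} if it has no zero entries. We write $PV$ for the output law of channel $V$ on input law $P$, and $V\Phi$ for $V$ followed by $\Phi$; the latter is a \emph{degraded version} of $V$. The channel $V\otimes V'$ feeds one input to $V$ and $V'$ independently.

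For any random variable $U$ and sequences $\mathbf Y,\mathbf Z$ of length $n$, the identities of Csisz\'ar and K\"orner \cite{CK} read
\begin{align}
I(U;\mathbf Y)-I(U;\mathbf Z)&=\sum_i\big[I(U;Y_i|Z^{i-1},Y_{i+1}^n)-I(U;Z_i|Z^{i-1},Y_{i+1}^n)\big],\label{eq:ck1}\\
\sum_iI(Y_{i+1}^n;Z_i|Z^{i-1})&=\sum_iI(Z^{i-1};Y_i|Y_{i+1}^n).\label{eq:ck2}
\end{align}
A sum $S$ of independent $[0,1]$-valued variables has $\E e^S\le e^{(e-1)\E S}$, so
\begin{equation}
\Pp(S\ge2\E S+a)\le e^{-a}.\label{eq:chernoff}
\end{equation}
We also use Hoeffding's bounds for sampling with and without replacement \cite{Hoeffding}. Finally, if distinct entries of an exchangeable sequence are read adaptively, the answers have the same law as its initial entries.

\section{Covering, Comparison and Localization Lemmas}\label{sec:tools}

Throughout, $W$ is a positive channel from $\mathcal X$ to $\mathcal Y$, and $0\in\mathcal X$. A nonzero input symbol is called a \emph{pulse}.

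\subsection{Wiretap Codes under Adaptive Taps}

Fix $Q_{U,X}$, a number $\alpha'\in(0,1)$, and rates $R_0>0$ and $\tilde R$ with
\begin{equation}
\alpha'I(U;X)<\tilde R<I(U;Y)-R_0.\label{eq:rates}
\end{equation}
The \emph{basic code} of length $\ell$ has at most $e^{\ell R_0}$ messages. Each message has $\lceil e^{\ell\tilde R}\rceil$ words drawn independently from $Q_U^\ell$. The encoder picks one of them uniformly and passes it through $Q_{X|U}^\ell$. The next lemma is the variant of \cite[Lemma 1]{GCP} mentioned in the introduction. It is proved in Appendix \ref{app:basic}.

\begin{lemma}[Basic Code]\label{lem:basic}
There are $\gamma,\eta>0$ such that the following hold as $\ell\to\infty$.
\begin{enumerate}
\item With probability tending to one over the codebook, for every message and every adaptive strategy with at most $\alpha'\ell$ taps, the answers are within total variation $e^{-\gamma\ell}$ of the answers on a string drawn from $Q_X^\ell$.
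\item If any known set of at most $\eta\ell$ outputs of $W^\ell$ is erased, the decoding error, averaged over the codebook, tends to zero uniformly in the message and the set.
\end{enumerate}
\end{lemma}

\begin{remark}[Replacement]\label{rem:replace}
Suppose that a basic codeword is part of a larger experiment, and let $\Sigma$ collect everything except the private randomness of its encoder. Let $\mathcal E$ be the event that a strategy taps more than $\alpha'\ell$ of its symbols. Condition on $\Sigma$, stop the strategy just before $\mathcal E$ occurs, and apply Lemma \ref{lem:basic}. This shows that replacing the codeword by an independent $Q_X^\ell$ string changes $\Pp(\mathcal E)$ by at most $e^{-\gamma\ell}$. It changes the joint law of $\Sigma$ and the answers by at most $e^{-\gamma\ell}+\Pp(\mathcal E)$, where $\Pp(\mathcal E)$ may be taken in either experiment.
\end{remark}

\subsection{Markings and the Comparison Lemma}

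Let $\mathbf X\in\mathcal X^n$ have any law, let $\Pu=\{i:X_i\ne0\}$, and assume $\E|\Pu|\le N$. A \emph{marking} $\xi$ labels each pulse of $\mathbf X$, possibly at random, as \emph{found} or \emph{hidden}. It is a random string over an alphabet $\Xi$ of size $2|\mathcal X|-1$. Write $\Xi_{\mathrm h}$ for the hidden symbols and $\Hh(\xi)$ for the set of hidden positions. For a channel $V$ on $\Xi$, let $V(\xi)$ denote the output of $V^n$ on $\xi$, generated with fresh noise.

A \emph{list from} an observation $T$ is a set $\A\subseteq[n]$ computed from $T$ and independent randomness. Its \emph{size} is $\E|\A|$ and its \emph{yield} is $\E|\A\cap\Hh(\xi)|$. The threshold list $\A_t=\{i:\Pp(i\in\Pu|T)\ge t\}$ satisfies, for every list $\A$ from $T$,
\begin{equation}
\E|\A_t|\le N/t,\qquad\E|(\A\cap\Pu)\setminus\A_t|\le t\,\E|\A|.\label{eq:threshold}
\end{equation}

Fix $\delta\in(0,1)$. The channel $G_\epsilon$ from $\Xi$ to $\Xi$ first turns a hidden symbol into $0$ with probability $1-\delta$. Then, with probability $\epsilon$, it replaces the result by a uniform symbol. Anyone who knows the found pulses can generate $G_\epsilon(\xi)$ by reading each position of $\mathbf X$ with probability $\delta$. Increasing $\epsilon$ gives a degraded version.

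\begin{lemma}[Comparison]\label{lem:compare}
For every positive channel $V$ on $\Xi$ there are $\epsilon,t\in(0,1/2)$ and $c<\infty$, depending only on $V$ and $\delta$, with the following properties.
\begin{enumerate}
\item $D(QV\|PV)\le D(QG_\epsilon\|PG_\epsilon)$ for all laws $P,Q$ on $\Xi$ with $P(\Xi_{\mathrm h})\le t$.
\item For every marking $\xi$ there is a list from $(V\otimes G_\epsilon)(\xi)$, of size at most $N/t$, whose yield $y$ satisfies
\[
I(U;V(\xi))\le I(U;G_\epsilon(\xi))+cy
\]
for every $U$ jointly distributed with $\xi$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $v$ be the least entry of $V$, let $\theta=v/2$, and let $\nu$ be uniform on the output alphabet $\mathcal V$. Put $\bar a=0$ for $a\in\Xi_{\mathrm h}$ and $\bar a=a$ otherwise. Then $V=(1-\theta)V'+\theta V''$, where
\[
V'(\cdot|a)=\frac{V(\cdot|\bar a)-\theta\nu}{1-\theta},\qquad V''(\cdot|a)=\nu+\frac{V(\cdot|a)-V(\cdot|\bar a)}{\theta}.
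\]
Here $V'$ is a channel with entries at least $\theta$, while $V''$ may have negative entries. For $\epsilon\le\theta$ we have $V'=G_\epsilon\Phi$, with $\Phi(\cdot|a)=(V'(\cdot|a)-\epsilon\bar V)/(1-\epsilon)$ and $\bar V$ the average row of $V'$.

Put $\rho=\sum_{a\in\Xi_{\mathrm h}}|Q(a)-P(a)|$ and $t_1=\theta/(2|\mathcal V|)$, and take $t\le t_1/2$. We claim that
\begin{equation}
D(QV\|PV)\le(1-\theta)D(QG_\epsilon\|PG_\epsilon)+c'\rho^2,\label{eq:split}
\end{equation}
with $c'$ depending only on $V$. Suppose $Q(\Xi_{\mathrm h})\le t_1$. Then $PV''$ and $QV''$ are laws with entries at least $1/(2|\mathcal V|)$, and their entries differ by at most $\rho/\theta$. Convexity, data processing and $D\le\chi^2$ give \eqref{eq:split}. If instead $Q(\Xi_{\mathrm h})>t_1$, then $\rho\ge t_1/2$, and \eqref{eq:split} follows from $D(QV\|PV)\le\ln(1/v)$.

Some hidden symbol has probabilities $u$ under $QG_\epsilon$ and $w$ under $PG_\epsilon$ with $w\le t+\epsilon$ and $|u-w|\ge\delta\rho/(2|\Xi|)$. Moreover, $\inf_{u\neq w} d(u\|w)/(u-w)^2\to\infty$ as $w\to0$. To see this, use $d(u\|w)\ge(u-w)^2/(2\max\{u,w\})$ for small $u$, and $d(u\|w)\ge u\ln(1/w)-\ln2$ for the other $u$. So for small enough $t$ and $\epsilon$ we have $c'\rho^2\le\theta D(QG_\epsilon\|PG_\epsilon)$. This proves part 1.

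For part 2, let $(\mathbf V,\mathbf G)=(V\otimes G_\epsilon)(\xi)$ and
\[
\A=\big\{i:\Pp(i\in\Hh(\xi)\,|\,G^{i-1},V_{i+1}^n)>t\big\}.
\]
Its yield satisfies $t\,\E|\A|\le y\le N$. Expand $I(U;\mathbf V)-I(U;\mathbf G)$ by \eqref{eq:ck1}, and fix the conditioning values in the $i$th term. The term is nonpositive if $i\notin\A$, by part 1, and is at most $\ln|\mathcal V|$ otherwise. Hence $c=t^{-1}\ln|\mathcal V|$ works.
\end{IEEEproof}

\subsection{Amplification and Localization}

Say that $V^+$ \emph{$p$-amplifies} $V$, where $0<p<1$, if $V=V^+\Phi$ and, for every input $a$, the joint law $V^+(u|a)\Phi(v|u)$ of the two outputs satisfies
\begin{equation}
\E[f(u)g(v)]\ge\|f\|_p\|g\|_p\qquad\text{for all }f,g\ge0.\label{eq:rhc}
\end{equation}
Here $\|f\|_p=(\E f^p)^{1/p}$. Inequality \eqref{eq:rhc} persists when $p$ decreases. It also passes to products of joint laws, by applying it to one coordinate at a time. The next lemma turns a small chance of listing a position into near certainty.

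\begin{lemma}[Amplification]\label{lem:amplify}
Let $V^+$ $p$-amplify $V$, let $\A$ be a list from $V(\xi)$, and let $q\in(0,1)$. Define $\Ll=\{i:\Pp(i\in\A|\xi)\ge q\}$, a function of $\xi$. There is a deterministic list $\A^+$ from $V^+(\xi)$ with
\[
\E|\A^+|\le q^{-2/p}\,\E|\A|,\qquad\Pp(i\notin\A^+|\xi)\le q\quad\text{for all }i\in\Ll.
\]
\end{lemma}

\begin{IEEEproof}
Generate $V(\xi)$ from $V^+(\xi)$ through $\Phi$. Let $\phi_i=\Pp(i\in\A|V^+(\xi))$ and $\A^+=\{i:\phi_i\ge q^{2/p}\}$. Markov's inequality bounds the size. Now condition on $\xi$, take $i\in\Ll$, and let $f=\ind\{i\notin\A^+\}$ and $g=\Pp(i\in\A|V(\xi))$. Since $0\le g\le1$, we have $\|g\|_p\ge q^{1/p}$. If $\E f>q$, then \eqref{eq:rhc} gives $q^{2/p}<\E[fg]=\E[f\phi_i]\le q^{2/p}$, a contradiction.
\end{IEEEproof}

The \emph{flag channel} $F_{s,\kappa}$ has binary output. It outputs $1$ with probability $s$ on any pulse, and with probability $e^{-\kappa}$ on the symbol $0$. Its false alarms are what make amplification possible.

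\begin{lemma}[Amplifying Pairs]\label{lem:pairs}
If $V=V^+\Phi$ and all entries of $\Phi$ are at least $\theta\in(0,1)$, then $V^+$ $(\theta/2)$-amplifies $V$. For fixed $s\in(0,1/2]$, all large $\kappa$ and all $\kappa^+\ge2\kappa$, the channel $F_{s,\kappa^+}$ $p$-amplifies $F_{s/2,\kappa}$ with $p=s^2/(72\kappa)$, and has $F_{s/2,\kappa}\otimes F_{s/2,\kappa}$ as a degraded version.
\end{lemma}

The proof is in Appendix \ref{app:pairs}. Our last tool says that $J$ nats of side information point to only about $J/\kappa$ pulses that a flag channel would not locate anyway.

\begin{lemma}[Localization]\label{lem:locate}
Let $(\xi,T,\A)$ have any joint law, where $\A\subseteq[n]$ and $\E|\A|\le e^{\kappa/2}N$. Let $\mathbf F=F_{s,\kappa}(\xi)$ be generated with fresh noise. There is a list $\A'$ from $(T,\mathbf F)$, of size at most $e^\kappa N$, such that
\[
\E|(\A\cap\Pu)\setminus\A'|\le\frac4{s\kappa}\Big(I(\A;\xi|T)+2e^{-\kappa/4}N\Big).
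\]
\end{lemma}

\begin{IEEEproof}
Let $\A'=\{i:\Pp(i\in\Pu|T,F^{i-1})\ge e^{-\kappa}\}$, which has size at most $e^\kappa N$. When $i\notin\A'$ we have $\Pp(F_i=1|T,F^{i-1})\le2e^{-\kappa}$. Apply the variational inequality $D(P\|Q)\ge\E_P\psi-\E_Q(e^\psi-1)$, conditionally on $(T,F^{i-1})$, with $\psi=\frac\kappa4F_i\ind\{i\in\A\setminus\A'\}$. It gives
\[
I(\A;F_i|T,F^{i-1})\ge\frac{s\kappa}4\,\Pp\big(i\in(\A\cap\Pu)\setminus\A'\big)-2e^{-3\kappa/4}\,\Pp(i\in\A).
\]
Sum over $i$ and use $I(\A;\mathbf F|T)\le I(\A;\xi|T)$.
\end{IEEEproof}

\section{The Online Eavesdropper}\label{sec:online}

\subsection{Problem Definition}

\begin{definition}[Code]
An $(n,R,\Gamma)$ code has $\lceil e^{nR}\rceil$ messages, a stochastic encoder into $\mathcal X^n$, and a decoder acting on the output $\mathbf Y$ of $W^n$. For each message, the expected number of pulses is at most $\Gamma n$. The encoder and decoder share no randomness.
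\end{definition}

A \emph{strategy} reads, or \emph{taps}, at most $\alpha n$ symbols of $\mathbf X$. It may depend on the code, and each position may depend on earlier answers. It is \emph{online} if the positions increase. Its \emph{view} is its sequence of positions and answers.

\begin{definition}[SS-Capacity]\label{def:cap}
For a class of strategies, let $\mathrm{Sem}$ be the largest value of $I(M;\text{view})$ over all laws of the message $M$ and all strategies in the class. A rate $R$ is achievable if there are $(n,R,\Gamma)$ codes whose maximal error probability tends to zero and for which $\mathrm{Sem}\le e^{-\Omega(n)}$. The SS-capacity is the supremum of the achievable rates. For online strategies it is denoted by $C_{\mathrm{on}}(\alpha,\Gamma)$.
\end{definition}

From now on $L=\ln(1/\Gamma)$ and $N=\Gamma n$. The limit $n\to\infty$ is always taken before $\Gamma\to0$.

\begin{remark}[Overspending]\label{rem:budget}
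In the converses $M$ is uniform, and the strategies are randomized and may exceed the budget with some probability $\pi$. Stop such a strategy just before it overspends. For each value of its coins this is a legal strategy, and it has the full view unless it was stopped. Hence any function $\mathbf Z$ of the unstopped view and the coins has $I(M;\mathbf Z)\le\mathrm{Sem}+\pi H(M)$. With Fano's inequality,
\begin{equation}
(1-\pi)nR\le I(M;\mathbf Y)-I(M;\mathbf Z)+o(n).\label{eq:fano}
\end{equation}
This uses only vanishing average error and $o(n)$ leakage for a uniform message. Both converses therefore hold under weak secrecy.
\end{remark}

\subsection{Results}

Define
\[
K=\max_{x\ne0}D\big(W(\cdot|x)\|W(\cdot|0)\big),\qquad
\sigma(\alpha)=\sup_{\substack{U-X-Y\\\Pp(X\ne0)>0}}\frac{I(U;Y)-\alpha I(U;X)}{\Pp(X\ne0)}.
\]
The constant $K$ is the capacity per unit cost of $W$: its ordinary capacity at pulse density $\lambda$ is $(K-o(1))\lambda$ as $\lambda\to0$ \cite{Verdu}. Since $I(X;Y)\le K\,\Pp(X\ne0)$, we have $0\le\sigma\le K$. The function $\sigma$ is convex, and hence continuous on $(0,1)$. It is positive exactly where $C(\alpha)$ is.

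\begin{theorem}[Online SS-Capacity]\label{thm:online}
Let $W$ be positive, $0<\alpha<1$ and $C(\alpha)>0$. As $\Gamma\to0$,
\[
C_{\mathrm{on}}(\alpha,\Gamma)=\Big(\frac{K\sigma(\alpha)}\alpha+o(1)\Big)\frac{\Gamma}{\ln(1/\Gamma)}.
\]
\end{theorem}

\subsection{Proofs}

\subsubsection{Theorem \ref{thm:online} - Converse}

Fix $\beta\in(0,\alpha)$ and put $\tau=\Gamma L$. Let $Z_i=X_i$ if position $i$ is tapped, and $Z_i={?}$ otherwise. At time $i$ the eavesdropper computes $a_i=\Pp(X_i\ne0|Z^{i-1})$. She taps if $a_i>\tau$, and otherwise taps with probability $\beta$. The expected number of $i$ with $a_i>\tau$ is at most $n/L$. So she overspends with probability $\pi\le2/((\alpha-\beta)L)+o(1)$.

Let $b_i=\Pp(X_i\ne0|Z^{i-1},Y_{i+1}^n)$. Take $t$ from Lemma \ref{lem:compare}, with $\delta=\beta$, with $V$ equal to $W$ ignoring the labels, and with all pulses hidden. Fix the conditioning values in the $i$th term of \eqref{eq:ck1}, with $U=M$. If $a_i>\tau$, the term is nonpositive by data processing. If $a_i\le\tau$ and $b_i\le t$, it is nonpositive by part 1 of Lemma \ref{lem:compare}, because $G_\epsilon$ is a degraded version of her erasure channel. In the remaining case it is at most $\sigma(\beta)b_i$. Thus
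\begin{equation}
I(M;\mathbf Y)-I(M;\mathbf Z)\le\sigma(\beta)y,\qquad y=\sum_i\E\big[b_i\ind\{a_i\le\tau,\ b_i>t\}\big].\label{eq:on1}
\end{equation}
On the other hand,
\begin{align*}
KN\ge\sum_iI(X_i;Y_i)&\ge\sum_iI(Z^{i-1};Y_i|Y_{i+1}^n)\\
&\stackrel{(a)}=\sum_iI(Y_{i+1}^n;Z_i|Z^{i-1})\\
&\stackrel{(b)}\ge\beta\sum_i\E\,d(b_i\|a_i)\\
&\stackrel{(c)}\ge\beta y\big(L-\ln L-t^{-1}\ln2\big).
\end{align*}
Here (a) is \eqref{eq:ck2}. Step (b) holds because, given $Z^{i-1}$, position $i$ is tapped with probability at least $\beta$, independently of $(\mathbf X,\mathbf Y)$. Step (c) keeps only the event in \eqref{eq:on1} and uses $d(b\|a)\ge b\ln(1/a)-\ln2$. Combining this with \eqref{eq:fano} and \eqref{eq:on1} gives $\limsup_{\Gamma\to0}LC_{\mathrm{on}}/\Gamma\le K\sigma(\beta)/\beta$. Let $\beta\uparrow\alpha$.

\subsubsection{Theorem \ref{thm:online} - Direct Part}

Fix $\alpha<\alpha_1<\alpha'<1$, a small $\epsilon>0$, and $Q_{U,X},R_0,\tilde R$ satisfying \eqref{eq:rates}. Let $\lambda=Q(X\ne0)$ and
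\[
\ell=\Big\lfloor\frac{(1-4\epsilon)K\Gamma n}{\alpha'\lambda L}\Big\rfloor.
\]
Take $\Gamma$ small in terms of these choices. Call the last $\lfloor\sqrt\Gamma n\rfloor$ positions the \emph{tail}, and the others the \emph{body}.

\textbf{Codebook:} Draw $\lceil e^{(1-2\epsilon)K\Gamma n}\rceil$ independent uniform $\ell$-subsets $\B(j)$ of the body. Let $P$ be the law of a string that is i.i.d.\ $Q_X$ on $\B(J)$, for a uniform index $J$, and zero on the rest of the body. Let $\bar P$ be the same law with a uniform $\ell$-subset in place of $\B(J)$. By \eqref{eq:chernoff} with $a=n^2$ and a union bound, we can fix the subsets so that
\begin{equation}
P(\mathbf X^\Ss=\mathbf z)\le2\bar P(\mathbf X^\Ss=\mathbf z)+n^2e^{-(1-2\epsilon)K\Gamma n}\label{eq:pseudo}
\end{equation}
for all subsets $\Ss$ of the body and all strings $\mathbf z$.

\textbf{Encoder and Decoder:} The encoder picks $J$ uniformly. It writes a basic codeword for $M$ on $\B(J)$ and zeros on the rest of the body. It sends $J$ in the tail with a deterministic channel code having at most $(1-\epsilon)\Gamma n$ pulses. Such a reliable code exists for small $\Gamma$, since the pulse density in the tail is of order $\sqrt\Gamma$. The total number of pulses is at most $\Gamma n$. The decoder recovers $J$ and then $M$. Fix a basic codebook with vanishing average error that satisfies part 1 of Lemma \ref{lem:basic}. Discard the worse half of the messages to make the maximal error vanish.

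\textbf{Security Analysis:} Fix an online strategy, and first replace the basic codeword by an i.i.d.\ string, so that the body has law $P$. Put $w=\lceil\alpha_1\lambda\ell\rceil$. The law $\bar P$ is exchangeable and $\alpha/(1-\sqrt\Gamma)<\alpha_1$. So under $\bar P$ the strategy sees $w$ pulses in the body with probability $e^{-\Omega(n)}$. The number of views that end at the $w$th pulse is at most
\[
\binom nw|\mathcal X|^w\le\exp\Big(w\ln\frac{e|\mathcal X|n}w\Big)\le e^{(1-3\epsilon)K\Gamma n}.
\]
Summing \eqref{eq:pseudo} over these views shows that the probability is $e^{-\Omega(n)}$ under $P$ too. The answers obtained inside $\B(J)$ are i.i.d.\ $Q_X$, and $\lfloor\alpha'\ell\rfloor$ such answers contain $w$ pulses except with probability $e^{-\Omega(n)}$. Hence more than $\alpha'\ell$ taps fall in $\B(J)$ only with probability $e^{-\Omega(n)}$.

By Remark \ref{rem:replace}, in the real experiment the view of the body, jointly with $J$, is within $e^{-\Omega(n)}$ of a law that does not depend on the message. The rest of the view is a function of these two, because the strategy is online. All bounds are uniform in the message and the strategy, and a view takes at most $|\mathcal X|^n$ values. Continuity of entropy gives $\mathrm{Sem}\le e^{-\Omega(n)}$.

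The rate tends to $(1-4\epsilon)K\Gamma R_0/(\alpha'\lambda L)$. Let $\epsilon\to0$ and $\alpha'\downarrow\alpha$, and optimize over $R_0$ and $Q_{U,X}$.

\section{Eavesdroppers with $r$ Rounds}\label{sec:rounds}

\subsection{Problem Definition}

An \emph{$r$-round strategy} taps $r$ sets of positions in turn. Each set may depend on the answers from earlier rounds, and the union of the sets has at most $\alpha n$ elements. Let $C_r(\alpha,\Gamma)$ be the SS-capacity of Definition \ref{def:cap} for this class, and let $C_\infty(\alpha,\Gamma)$ be the SS-capacity against all strategies. The model of \cite{GCP} has $r=1$ and $\Gamma=1$. By its converse and Lemma \ref{lem:basic},
\[
C_1(\alpha,1)=C_2(\alpha,1)=\dots=C_\infty(\alpha,1)=C(\alpha).
\]

\subsection{Results}

\begin{theorem}[Adaptivity Hierarchy]\label{thm:rounds}
Let $W$ be positive, $0<\alpha<1$, $C(\alpha)>0$ and $r\ge1$. There are $c_1,c_2,\Gamma_0>0$, depending on $(W,\alpha,r)$, such that for $0<\Gamma<\Gamma_0$ and $L=\ln(1/\Gamma)$,
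\[
c_1\frac\Gamma{L^{r-1}}\le C_r(\alpha,\Gamma)\le c_2\frac{\Gamma\,(\ln L)^{2r(r-1)}}{L^{r-1}}.
\]
\end{theorem}

Since $C_\infty\le C_r$ for all $r$, we obtain the following.

\begin{corollary}
Under the same assumptions on $W$ and $\alpha$, for each $r$ and all small enough $\Gamma$ we have $C_1>C_2>\dots>C_r>C_\infty$. Moreover, $C_\infty(\alpha,\Gamma)=o(\Gamma/L^k)$ as $\Gamma\to0$, for every fixed $k$.
\end{corollary}

\begin{remark}
The assumptions hold for a binary symmetric channel with crossover probability $p\in(0,1/2)$ whenever $0<\alpha<(1-2p)^2$. Theorem \ref{thm:rounds} also holds for any cost function that vanishes only at the symbol $0$, because such a cost is within constant factors of the pulse count. Positivity of $W$ cannot simply be dropped. On a noiseless main channel, the basic code with $U=X$ has rate of order $\Gamma L$ against all strategies.
\end{remark}

\subsection{Proofs}

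\subsubsection{Theorem \ref{thm:rounds} - Converse}

The case $r=1$ follows from $I(\mathbf X;\mathbf Y)\le KN$, so let $r\ge2$. In this proof, constants in $O(\cdot)$ and $\Omega(\cdot)$, and the required smallness of $\Gamma$, depend only on $(W,\alpha,r)$. They do not depend on $n$ or on the code. Set
\[
\delta=\frac\alpha{8r},\qquad q=L^{-r},\qquad J=2r-2,\qquad\kappa_j=\frac L{(\ln L)^{2j}}\quad(0\le j\le J+1).
\]

We first define positive channels $V_0,\dots,V_r$ on $\Xi$. Let $V_0$ be $W$, ignoring the labels. Given $V_k$, let $G^{[k]}$ be the channel $G_\epsilon$ that Lemma \ref{lem:compare} assigns to it. Let $\theta$ be half the least entry of $V_k\otimes G^{[k]}$, let $\nu$ be uniform on its output alphabet, and define $V_{k+1}$ by
\[
V_k\otimes G^{[k]}=(1-\theta)V_{k+1}+\theta\nu.
\]
By Lemma \ref{lem:pairs}, $V_{k+1}$ $p$-amplifies $V_k\otimes G^{[k]}$ for a constant $p$. None of these channels depends on $\Gamma$.

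Next we define the observations the eavesdropper will use. Let $\epsilon_j=2^j\epsilon_0$, with the constant $\epsilon_0>0$ so small that $\epsilon_J\le1/2$ and $G^{[0]},\dots,G^{[r]}$ are degraded versions of $G_{\epsilon_J}$. Put
\[
F_j=F_{\delta2^{-j},\kappa_j}\quad(j\le J+1),\qquad O_j=G_{\epsilon_j}\otimes F_j\quad(j\le J).
\]
For $j<J$ we have $G_{\epsilon_{j+1}}=G_{\epsilon_j}\Phi_j$, where $\Phi_j$ adds uniform noise and has entries at least $\epsilon_0/|\Xi|$. So, by Lemma \ref{lem:pairs}, $O_j$ $p$-amplifies $O_{j+1}$ with $p=\Omega(1/\kappa_{j+1})$. Progress is measured by
\[
m_j(\xi)=\sup\big\{\text{yield of }\A:\ \A\text{ is a list from }O_j(\xi)\text{ of size at most }e^{\kappa_j/2}N\big\}.
\]
Note that when Lemma \ref{lem:locate} is applied with any $F_j$, its second term contributes at most $qN$.

\begin{proposition}[Effect of One Round]\label{prop:round}
For every marking $\xi$ and $0\le j\le J-2$, there is a list $\Ss$ from $O_j(\xi)$, of size at most $e^{\kappa_j/2}N$, with the following property. If $\xi'$ is obtained from $\xi$ by labeling all pulses in $\Ss$ as found, then
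\[
m_{j+2}(\xi')=O\big(m_j(\xi)/\kappa_{j+2}+qN\big).
\]
\end{proposition}

\begin{IEEEproof}
Let $\A_t$ be the threshold list from $O_{j+1}(\xi)$ with $t=qe^{-\kappa_{j+2}}$. Apply Lemma \ref{lem:amplify} to it. This gives a set $\Ll$ and a list $\Ss$ from $O_j(\xi)$ of size at most
\[
q^{-2/p}N/t=e^{O(\kappa_{j+1}\ln L)}N\le e^{\kappa_j/2}N.
\]
By the definition of $m_j$, the expected number of positions where $\xi'$ differs from $\xi$ is at most $m_j(\xi)$.

We first bound lists that are based on the old marking. Let $\A'$ be a list from a fresh copy of $O_{j+1}(\xi)$, of size at most $e^{\kappa_{j+2}}N$, and compute $\A_t$ from the same copy. Since $\Hh(\xi')\subseteq\Pu\setminus\Ss$,
\begin{equation}
\E|\A'\cap\Hh(\xi')|\le\E|(\A'\cap\Pu)\setminus\A_t|+\E|(\A_t\cap\Pu)\setminus\Ll|+\E|(\Ll\cap\Pu)\setminus\Ss|\le3qN.\label{eq:old}
\end{equation}
The three terms are bounded by \eqref{eq:threshold}, by the definition of $\Ll$, and by Lemma \ref{lem:amplify}, respectively.

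Now let $\A$ be a list from $O_{j+2}(\xi')=(\mathbf G',\mathbf F')$ of size at most $e^{\kappa_{j+2}/2}N$. We realize $\mathbf G'$ as follows. Generate $\mathbf G=G_{\epsilon_{j+1}}(\xi)$ with fresh noise. Independently for each $i$, draw $G_i'$ from $\Phi_{j+1}(\cdot|G_i)$ if $\xi_i'=\xi_i$, and from $G_{\epsilon_{j+2}}(\cdot|\xi_i')$ otherwise. Given $(\xi,\xi')$, the string $\mathbf G'$ has the required product law. With $T=(\mathbf G,\mathbf F')$,
\[
I(\A;\xi|T)\le I(\mathbf G';\xi,\xi'|T)\le\E\,D\big(P_{\mathbf G'|\xi,\xi',T}\,\big\|\,\Phi_{j+1}^n(\cdot|\mathbf G)\big)\le m_j(\xi)\ln\frac{|\Xi|}{\epsilon_0},
\]
because only the changed positions contribute to the relative entropy.

Apply Lemma \ref{lem:locate} with a fresh $\mathbf F=F_{j+2}(\xi)$. We get a list $\A'$ from $(\mathbf G,\mathbf F',\mathbf F)$, of size at most $e^{\kappa_{j+2}}N$, with
\begin{equation}
\E|(\A\cap\Pu)\setminus\A'|\le O\big(m_j(\xi)/\kappa_{j+2}\big)+qN.\label{eq:new}
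\end{equation}
Flag channels ignore labels. So, by Lemma \ref{lem:pairs}, the triple $(\mathbf G,\mathbf F',\mathbf F)$ is a degraded version of a fresh copy of $O_{j+1}(\xi)$. Hence \eqref{eq:old} applies to $\A'$. Adding \eqref{eq:old} and \eqref{eq:new} bounds $\E|\A\cap\Hh(\xi')|$ as required.
\end{IEEEproof}

The list in Lemma \ref{lem:compare} uses the receiver's output, which the eavesdropper does not have. The next proposition bounds the receiver's advantage by the yield of lists that she can compute.

\begin{proposition}[The Receiver's Advantage]\label{prop:quiet}
For every marking $\xi$ and every $U$ jointly distributed with it,
\[
I(U;V_0(\xi))\le I(U;G^{[0]}(\xi))+O\big(m_J(\xi)+N/L^{r-1}\big).
\]
\end{proposition}

\begin{IEEEproof}
For $0\le k\le r$, let $\A^{[k]}$ be the list that part 2 of Lemma \ref{lem:compare} assigns to $V_k$, and let $y_k$ be its yield. It suffices to bound $y_0$. We show that for $k<r$,
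\begin{equation}
y_k=O\big(m_J(\xi)+qN+y_{k+1}/\kappa_{J+1}\big).\label{eq:recursion}
\end{equation}
The proposition then follows by iteration, since $y_r\le N$ and $\kappa_{J+1}^r\ge L^{r-1}$.

Apply Lemma \ref{lem:amplify} to $\A^{[k]}$. We get a set $\Ll$ and a deterministic list $\A^+$ from $V_{k+1}(\xi)$ of size at most $L^{O(1)}N$. Let $\zeta=\Ll\cap\Hh(\xi)$, which is a function of $\xi$, and let $z=\E|\zeta|\le N$. By the definition of $\Ll$ we have $y_k\le z+qN$. So we may assume $z\ge qN$.

For a random set $\B$, put $b=\E|\B|$ and $z'=\E|\zeta\cap\B|$. Subadditivity and concavity of entropy give
\[
H(\zeta\cap\B\,|\,\B)\le b\,h(z'/b)\le z'\ln(eb/z').
\]
The right side increases in $b$, and in $z'$ for $z'\le b$. Use this for $\B=\A^+$, where $z'\le z$, and for $\B=[n]\setminus\A^+$, where $z'\le qz$. Since $z\geq q\Gamma n$ and $qL\le1$,
\[
H(\zeta|V_{k+1}(\xi))\le z\ln\frac{eL^{O(1)}N}z+qz\ln\frac{en}{qz}=O(z\ln L).
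\]
Now apply part 2 of Lemma \ref{lem:compare} to $V_{k+1}$, with $\zeta$ in the role of $U$:
\[
H(\zeta|G^{[k+1]}(\xi))=O(z\ln L+y_{k+1}).
\]

Finally, apply Lemma \ref{lem:locate} with $T=G^{[k+1]}(\xi)$, with $\A=\zeta$, and with the flag channel $F_{J+1}$. The resulting list has size at most $e^{\kappa_{J+1}}N\le e^{\kappa_J/2}N$. It is computed from a degraded version of $O_J(\xi)$, so its yield is at most $m_J(\xi)$. As $\zeta\subseteq\Hh(\xi)$,
\[
z\le m_J(\xi)+O\Big(\frac{z\ln L+y_{k+1}}{\kappa_{J+1}}\Big)+qN.
\]
Because $\ln L=o(\kappa_{J+1})$, the term in $z$ on the right can be absorbed on the left. This proves \eqref{eq:recursion}.
\end{IEEEproof}

\textbf{The Attack:} The eavesdropper draws $2r-1$ independent \emph{samples}, each containing every position independently with probability $\delta$. She taps their union in round 1. Let $\xi^{(0)}$ label every pulse as hidden, including those she has just seen.

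For $k=1,\dots,r-1$, she uses two unused samples to generate $O_{2k-2}(\xi^{(k-1)})$. The first sample, with the found pulses, gives the $G$ component. The second gives the flags. To simulate $F_{s,\kappa}$ with $e^{-\kappa}\le s\le\delta$, she outputs $1$ with probability $(s-(1-\delta)e^{-\kappa})/\delta$ where this sample shows a pulse, and with probability $e^{-\kappa}$ elsewhere. Unused samples are independent of $(M,\xi^{(k-1)})$, so the noise is fresh. In round $k+1$ she taps the list of Proposition \ref{prop:round}, which defines $\xi^{(k)}$. At the end she uses the last sample to generate $\mathbf Z=G^{[0]}(\xi^{(r-1)})$.

The samples have expected total size at most $\alpha n/4$, and they exceed $\alpha n/2$ with probability $o(1)$. Each list has size at most $e^{L/2}N=\sqrt\Gamma n$. She therefore overspends with probability $\pi\le2r\sqrt\Gamma/\alpha+o(1)$.

Starting from $m_0(\xi^{(0)})\le N$, Proposition \ref{prop:round} gives
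\[
m_J(\xi^{(r-1)})=O\Big(\frac N{\kappa_2\kappa_4\cdots\kappa_{2r-2}}+qN\Big)=O\Big(\frac{N(\ln L)^{2r(r-1)}}{L^{r-1}}\Big).
\]
The noise of the main channel is independent of her coins, so $\mathbf Y$ is a copy of $V_0(\xi^{(r-1)})$. Proposition \ref{prop:quiet} with $U=M$ bounds $I(M;\mathbf Y)-I(M;\mathbf Z)$ by the same order. Inequality \eqref{eq:fano} completes the converse.

\subsubsection{Theorem \ref{thm:rounds} - Direct Part}

Since $C(\alpha)>0$, we can fix $\alpha'\in(\alpha,1)$ and $Q_{U,X},R_0,\tilde R$ satisfying \eqref{eq:rates}. Let $\eta$ be as in Lemma \ref{lem:basic}. Put $\ell_k=\lfloor\theta_kn\rfloor$ for $0\le k\le r$, where
\[
\theta_0=\theta_1=\frac\Gamma{r+1},\qquad\theta_{k+1}=\frac{R_0}{2L}\,\theta_k\quad(1\le k<r).
\]
Take $\Gamma$ so small that $\Gamma<\eta/2$, $R_0<2L$ and $\ln(e/\theta_r)<2L$. Then $\sum_k\ell_k\le\Gamma n$, and for large $n$,
\begin{equation}
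\binom n{\ell_{k+1}}\le e^{\ell_kR_0}\qquad(1\le k<r).\label{eq:pointer}
\end{equation}
Here $\Gamma$ is fixed, and the constants in $e^{-\Omega(n)}$ may depend on it.

\textbf{Codebook:} Draw independent basic codes of lengths $\ell_0,\dots,\ell_r$. Also fix an indexed family $\mathcal F$ of $\lfloor e^{\ell_0R_0}\rfloor$ subsets of $[n]$, each of size $\ell_1$, with two properties. For every $\Ss$ with $|\Ss|\le\alpha n$, only a fraction $e^{-\Omega(n)}$ of the members meet $\Ss$ in more than $\alpha'\ell_1$ positions. Likewise, only a fraction $e^{-\Omega(n)}$ meet $[\ell_0]$ in more than $\eta\ell_1$ positions. Independent uniform subsets have both properties with high probability, by Hoeffding's bound, \eqref{eq:chernoff} with $a=n^2$, and a union bound over $\Ss$. Using a small family and transmitting the index is Ahlswede's elimination technique \cite{Ahlswede}.

\textbf{Encoder:} Let $\B_0=[\ell_0]$. Independently choose a uniform member $\B_1$ of $\mathcal F$, identified with its index, and uniform $\ell_k$-subsets $\B_k\subseteq[n]$ for $2\le k\le r$. For $k<r$, let $\mathbf C_k$ be a basic codeword of length $\ell_k$ for the message $\B_{k+1}$. This is possible by \eqref{eq:pointer} and the size of $\mathcal F$. Let $\mathbf C_r$ be a basic codeword for $M$. \emph{Layer} $k$ consists of $\mathbf C_k$ written in order on $\B_k$, with blanks elsewhere. Position $i$ carries the symbol of the lowest layer that is not blank there, or $0$ if all are blank. There are at most $\Gamma n$ pulses, and the rate tends to $\theta_rR_0$, a constant times $\Gamma/L^{r-1}$.

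\textbf{Decoder:} The decoder recovers $\B_1,\dots,\B_r,M$ in turn. In layer $k$ it treats the positions occupied by lower layers as erased. There are at most $\eta\ell_k$ of them, except with probability $e^{-\Omega(n)}$. For $k=1$ this is a property of $\mathcal F$, and for $k\ge2$ it follows from Hoeffding's bound. The erased set does not depend on the codebooks. So, by Lemma \ref{lem:basic}, we can fix codebooks that satisfy its part 1 and give vanishing average error. Discard the worse half of the values of $M$.

\textbf{Security Analysis:} Fix a message and an $r$-round strategy. Let $\mathcal E_k$ be the event that rounds $1,\dots,k$ tap more than $\alpha'\ell_k$ positions of $\B_k$. We show by induction that $\Pp(\mathcal E_k)\le e^{-\Omega(n)}$ for $1\le k\le r$. For $k=1$ this is a property of $\mathcal F$, because the first round is a fixed set.

Assume the claim for some $k<r$. The event $\mathcal E_{k+1}$ is determined by $\B_{k+1}$ and the answers of the first $k$ rounds. Apply Remark \ref{rem:replace} to those rounds. It shows that replacing $\mathbf C_k$ by an i.i.d.\ string changes $\Pp(\mathcal E_{k+1})$ by at most $\Pp(\mathcal E_k)+e^{-\Omega(n)}$. Next replace $\mathbf C_{k+1}$ by an i.i.d.\ string as well. By the first assertion of Remark \ref{rem:replace}, applied to the first $k+1$ rounds, this changes $\Pp(\mathcal E_{k+1})$ by $e^{-\Omega(n)}$. In the resulting experiment, layer $k+1$ is exchangeable and independent of all other layers. The taps therefore hit $\B_{k+1}$ as in sampling without replacement, and $\mathcal E_{k+1}$ has probability at most $e^{-2(\alpha'-\alpha)^2\ell_{k+1}}$. This completes the induction.

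Since $\Pp(\mathcal E_r)\le e^{-\Omega(n)}$, replacing $\mathbf C_r$ by an i.i.d.\ string changes the law of the entire view by $e^{-\Omega(n)}$. After this replacement the experiment does not involve the message. The bounds are uniform in the message and the strategy, so $\mathrm{Sem}\le e^{-\Omega(n)}$ as in Section \ref{sec:online}. This proves Theorem \ref{thm:rounds}.

\section{Summary and Concluding Remarks}\label{sec:summary}

Without an input constraint, random, chosen and adaptive taps all lead to the capacity \eqref{eq:gcp}. For positive main channels with $C(\alpha)>0$, a low input cost separates the adaptive models from the nonadaptive one and from each other. The capacity is of order $\Gamma$ against one round, is $\Gamma/L^{r-1+o(1)}$ against any fixed number $r$ of rounds, and is asymptotic to $K\sigma(\alpha)\Gamma/(\alpha L)$ against an online eavesdropper. In particular, two rounds already bring the slope of the capacity at zero cost down to zero.

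These results are asymptotic in $\Gamma$, and we do not determine the adaptive capacities at a given cost. We do not know whether the power of $\ln L$ in Theorem \ref{thm:rounds} can be removed. For unlimited adaptivity we have proved only an upper bound, and the true order of $C_\infty(\alpha,\Gamma)$ remains open.

\appendices

\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}

Choose $\eta>0$ with $R_0+\tilde R<(1-\eta)I(U;Y)$. Part 2 is then the ordinary random coding theorem on the unerased positions.

For part 1, let $\mu=\lfloor\alpha'\ell\rfloor$ and $I=I(U;X)$. Choose $\epsilon>0$ with $\tilde R\ge\alpha'(I+\epsilon)+3\epsilon$. Write $\imath(\mathbf u,\mathbf z)=\ln\big(Q_{X|U}^\mu(\mathbf z|\mathbf u)/Q_X^\mu(\mathbf z)\big)$. Fix a message $m$, a set $\Ss$ of size $\mu$, and $\mathbf z$ with $Q_X^\mu(\mathbf z)>0$. The ratio $\Pp(\mathbf X^\Ss=\mathbf z|m)/Q_X^\mu(\mathbf z)$ is at least the average, over the words $\mathbf u$ of $m$, of
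\[
e^{\imath(\mathbf u^\Ss,\mathbf z)}\,\ind\{\imath(\mathbf u^\Ss,\mathbf z)\le\mu(I+\epsilon)\}.
\]
These terms are independent and lie in $[0,e^{\mu(I+\epsilon)}]$. Their mean is
\[
\omega(\mathbf z)=Q_{U,X}^\mu\big(\imath\le\mu(I+\epsilon)\,\big|\,\mathbf X=\mathbf z\big)\le1.
\]
By the lower-tail Chernoff bound, the average falls below $\omega(\mathbf z)-e^{-\epsilon\ell}$ with probability at most $\exp(-e^{\epsilon\ell}/2)$. A union bound shows that, with probability tending to one,
\[
\Pp(\mathbf X^\Ss=\mathbf z|m)\ge Q_X^\mu(\mathbf z)\big(\omega(\mathbf z)-e^{-\epsilon\ell}\big)\qquad\text{for all }m,\Ss,\mathbf z.
\]
Pad a strategy to exactly $\mu$ distinct taps. Each answer string then determines the tapped set, and $Q_X^\mu$ and $\omega$ are invariant under permutations. The total variation in part 1 is therefore at most $1-\E\omega+e^{-\epsilon\ell}$, with the expectation under $Q_X^\mu$. This is exponentially small by Hoeffding's bound.

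\section{Proof of Lemma \ref{lem:pairs}}\label{app:pairs}

We use \cite[Corollary 1.11]{MOS}. On any finite probability space, for positive $g$ and $p'<p<1$,
\begin{equation}
\|(1-\theta)g+\theta\,\E g\|_{p'}\ge\|g\|_p\qquad\text{whenever }0<1-\theta\le\frac{1-p}{1-p'}.\label{eq:mos}
\end{equation}
Suppose that a joint law $\mu$ with marginals $\mu_1,\mu_2$ satisfies $\mu\ge\theta\,\mu_1\times\mu_2$. Write $\mu=\theta\,\mu_1\times\mu_2+(1-\theta)\mu'$, so that $\mu'$ has the same marginals. Let $g'(u)=\E_{\mu'}[g(v)|u]$, $p=\theta/2$ and $p'=p/(p-1)$. Then $(1-p)/(1-p')=(1-p)^2\ge1-\theta$. The reverse H\"older inequality, \eqref{eq:mos} and Jensen's inequality give
\[
\E_\mu[fg]\ge\|f\|_p\,\|(1-\theta)g'+\theta\,\E g'\|_{p'}\ge\|f\|_p\|g'\|_p\ge\|f\|_p\|g\|_p.
\]
So \eqref{eq:rhc} holds for $\mu$; functions with zeros follow by continuity. This proves the first assertion.

For the flag channels, put $d=e^{-\kappa^+}$. Let $V$ be a channel with row $V_0$ on the symbol $0$ and row $V_1$ on every pulse. Then $V=F_{s,\kappa^+}\Phi$, where
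\[
\Phi(\cdot|1)=\frac{(1-d)V_1-(1-s)V_0}{s-d},\qquad\Phi(\cdot|0)=\frac{sV_0-dV_1}{s-d}.
\]
This $\Phi$ is a channel if $(1-s)/(1-d)\le V_1/V_0\le s/d$ pointwise. For $V=F_{s/2,\kappa}\otimes F_{s/2,\kappa}$, the ratio lies between $(1-s/2)^2$ and $s^2e^{2\kappa}/4$. So the condition holds for large $\kappa$, which proves the claim about degradation.

For $V=F_{s/2,\kappa}$, the same formulas give $\Phi(1|1)=1/2+o(1)$ and $\Phi(1|0)=(1+o(1))e^{-\kappa}$. On the input $0$ we thus have $\mu\ge\frac13\mu_1\times\mu_2$, and \eqref{eq:rhc} holds with $p=1/6$.

On a pulse, the atoms $(1,1)$, $(1,0)$ and $(0,0)$ have mass at least $\beta=s/3$, and all four atoms have mass at least $e^{-2\kappa}$. Let $p=\beta^2/(8\kappa)=s^2/(72\kappa)$. Write $f=e^\phi$ and $g=e^\psi$, and put
\[
\Delta=\max\{|\phi(1)-\phi(0)|,\,|\psi(1)-\psi(0)|\}.
\]

Suppose first that $p\Delta\le\beta/2$. On some two of the three heavy atoms, the values of $\phi+\psi$ differ by $\Delta$. Split off mass $\beta$ from each of these two and apply Jensen's inequality:
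\[
\ln\E[fg]\ge\E[\phi+\psi]+2\beta\ln\cosh(\Delta/2)\ge\E[\phi+\psi]+\frac\beta5\min\{\Delta^2,\Delta\}.
\]
Hoeffding's lemma gives $\ln(\|f\|_p\|g\|_p)\le\E[\phi+\psi]+p\Delta^2/4$. Since $p\max\{1,\Delta\}\le\beta/2$, inequality \eqref{eq:rhc} follows.

Suppose instead that $p\Delta>\beta/2$. Every atom of each marginal has mass at least $\beta$, so
\begin{align*}
\ln(\|f\|_p\|g\|_p)&\le\max\phi+\max\psi+\frac1p\ln\big(1-\beta(1-e^{-\beta/2})\big)\\
&\le\max\phi+\max\psi-\frac{\beta^2}{4p}=\max\phi+\max\psi-2\kappa\le\ln\E[fg].
\end{align*}
This proves \eqref{eq:rhc} in the remaining case.

\end{document}
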